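\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}[section]
\newcommand{\gbl}{g_{\mathrm{BL}}}
\newcommand{\Enc}{E_{\mathrm{nc}}}
\newcommand{\Ec}{E_{\mathrm{c}}}
\newcommand{\Ehf}{E_{\mathrm{hf}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sinc}{sinc}

\title{Sharp bounds on the non-causal energy of band-limited equivalents of continuous-time systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal continuous-time system driven by a band-limited input has a non-causal discrete-time equivalent. We ask how much energy the non-causal coefficients can carry. For every real, causal, square-integrable impulse response, they carry at most half of the total energy, and this constant is sharp. One might expect their energy to be also bounded by a fixed multiple of the energy above the Nyquist frequency, as is the case before sampling. This turns out to be false. Among stable, strictly proper systems of order at most $n$ with at most a fraction $\eps$ of their energy above the Nyquist frequency, the worst-case non-causal fraction is asymptotic to $\eps\sqrt{n/\pi}\big/\sum_{j\in\mathbb{Z}}\eps^{j^2/n}$ as $n\to\infty$ and $\eps\to0$ at any relative rate. With no restriction on the order, it is asymptotic to $\eps\sqrt{\log(1/\eps)}/\pi$. We also give explicit upper bounds for finite $n$ and $\eps$ that require no knowledge of the pole locations.
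\end{abstract}

\section{Introduction}

Identifying a continuous-time system from sampled data requires an assumption on how the input behaves between samples. The zero-order hold and the band-limited assumption are two standard choices, and they associate different discrete-time models with the same system \cite{garnier,pintelon}.

Gonz\'alez, Rojas and Hjalmarsson \cite{gonzalez} showed that the model associated with band-limited inputs is in general non-causal, and they proposed estimators for its coefficients at negative lags. They observed in examples that these coefficients are large when the impulse response correlates with a shifted sinc function, and argued that they become negligible under fast sampling. No bound on their size is given in \cite{gonzalez}. Such a bound matters because, for white input samples, the energy of these coefficients determines the error that no causal linear model can remove.

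Related effects have been studied in several fields. Sims \cite{sims} noted that a one-sided continuous-time lag distribution generally gives a two-sided regression on sampled data. Relan and Schoukens \cite{relan} estimated the error caused by dropping the direct term of a model when the input is oversampled. In circuit modeling, the apparent causality violation due to missing high-frequency data has been bounded under assumptions on the magnitude of the missing response \cite{triverio08,triverio13}. The closest classical question is that of Landau and Pollak \cite{landau}, who found how much energy a signal can have in both a time interval and a frequency band. In our problem the energy in time is measured after filtering and \emph{sampling}, and the sampling changes the answer. We are not aware of earlier sharp bounds for this quantity, with or without a constraint on the order.

Our worst-case systems imitate a time advance on one band at the price of a large gain on another. This mechanism is known from negative group delay circuits, where the advance of an $n$-stage cascade was found to scale as $\sqrt n$ \cite{nakanishi,kitano}, and it is related to superoscillations \cite{ferreira}. Our tools are classical: Hilbert's inequality, the Green potentials behind Zolotarev's rational functions \cite{akhiezer,saff}, and contour integrals for rational interpolation \cite{walsh}.

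For real systems with a causal, square-integrable impulse response, our contributions are the following:
\begin{itemize}
\item We prove that the non-causal energy of a nonzero system is positive and at most half of the total energy. The constant is sharp, and the band-limited equivalent can be almost entirely anti-causal.
\item We give an explicit bound on the non-causal energy in terms of the energy above the Nyquist frequency. For stable, strictly proper systems of order at most $n$, the best constant relating the two is asymptotic to $\sqrt{n/\pi}$.
\item We find the exact asymptotics of the worst case when the order tends to infinity and the energy fraction above the Nyquist frequency tends to zero. The answer involves a Jacobi theta function.
\end{itemize}

Section \ref{sec:prelim} introduces the energies of interest and formulates the problem. Section \ref{sec:main} states the bounds, Section \ref{sec:examples} constructs the systems that show their sharpness, and Section \ref{sec:conclusions} concludes. The proofs are collected in the Appendix.

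\section{Preliminaries}
\label{sec:prelim}

Let $g\in L^2(0,\infty)$ be a real impulse response, extended by zero to $t<0$, and let $G$ be its Laplace transform. If the input $u$ is the sinc interpolant of its samples with period $h$, the sampled output is $x(kh)=h\sum_{j\in\mathbb{Z}}\gbl(jh)u([k-j]h)$ \cite{gonzalez}, where
\begin{equation}
\label{gbl}
\gbl(t)=\frac1h\int_0^\infty g(\tau)\sinc\Big(\frac{t-\tau}{h}\Big)\dd\tau=\frac{1}{2\pi}\int_{-\pi/h}^{\pi/h}G(i\omega)e^{i\omega t}\dd\omega
\end{equation}
and $\sinc(t)=\sin(\pi t)/(\pi t)$. The sequence $\{\gbl(kh)\}_{k\in\mathbb{Z}}$ is the \emph{band-limited equivalent} impulse response. We define the non-causal, causal and high-frequency energies by
\[
\Enc=h\sum_{k<0}\gbl(kh)^2,\qquad \Ec=h\sum_{k\ge0}\gbl(kh)^2,\qquad \Ehf=\frac1{2\pi}\int_{|\omega|>\pi/h}|G(i\omega)|^2\dd\omega .
\]
By Parseval's identity, they add up to the total energy:
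\begin{equation}
\label{split}
E:=\int_0^\infty g(t)^2\dd t=\Enc+\Ec+\Ehf .
\end{equation}

These quantities have a direct meaning for identification. If the input samples are white noise of variance $\lambda^2$, the output variance is $\lambda^2h(\Enc+\Ec)$. The best causal linear model retains the coefficients with $k\ge0$, and its mean-square error is $\lambda^2h\Enc$. Thus every causal linear model leaves at least a fraction $\Enc/(\Enc+\Ec)$ of the output variance unexplained, even with unlimited noise-free data.

Let $\mathcal{S}_n$ be the set of nonzero, real-rational, strictly proper transfer functions of order at most $n$ whose poles lie in the open left half-plane. Let $\mathcal{S}_\infty$ be the set of transforms of all nonzero real $g\in L^2(0,\infty)$.

\begin{problem}
For $n\in\{1,2,\dots,\infty\}$ and $0<\eps<1$, find the worst-case non-causal fraction
\[
\Psi(n,\eps):=\sup\{\Enc/E:\ G\in\mathcal{S}_n,\ \Ehf\le\eps E\}.
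\]
\end{problem}

Replacing $g(t)$ by $g(ht/\pi)$ and $h$ by $\pi$ preserves the order and multiplies all four energies by $\pi/h$. Hence $\Psi$ does not depend on $h$. From Section \ref{sec:examples} onward we take $h=\pi$, so that the Nyquist frequency is $1$.

\begin{remark}
\label{rem:naive}
Before sampling there is an immediate bound. Since $g(t)=0$ for $t<0$,
\[
\int_{-\infty}^0\gbl(t)^2\dd t\le\int_{-\infty}^\infty[\gbl(t)-g(t)]^2\dd t=\Ehf .
\]
Sampling $\gbl$ preserves its energy on the whole line, which suggests that $\Enc\le C\Ehf$ for a universal constant $C$. We will see that no such constant exists.
\end{remark}

\section{Bounds on the non-causal energy}
\label{sec:main}

We first compare $\Enc$ with the total energy, and then with the high-frequency energy. All results in this section hold for every sampling period.

\subsection{Comparison with the total energy}

\begin{theorem}
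\label{thm:half}
Every $G\in\mathcal{S}_\infty$ satisfies $0<\Enc\le E/2$. There is a sequence of finite-order systems along which $\Enc/E\to1/2$ and $\Ec/E\to0$.
\end{theorem}

Along this sequence, asymptotically half of the energy lies inside the excited band, yet the fraction of the output variance that a causal linear model can explain tends to zero.

\begin{remark}
For rational $G$, integration by parts in \eqref{gbl} gives $\gbl(-kh)=(-1)^{k+1}\im G(i\pi/h)/(\pi kh)+O(k^{-2})$. The decay is therefore generically algebraic, rather than exponential as assumed in the kernel design of \cite{gonzalez}. Our bounds include the whole of this tail.
\end{remark}

\subsection{Comparison with the high-frequency energy}

Write $L=\log(1/\eps)$ and $\vartheta(\ell)=\sum_{j\in\mathbb{Z}}e^{-j^2\ell}$. We define
\begin{equation}
\label{Theta}
\Theta(n,\eps):=\frac{\sqrt{n/\pi}}{\vartheta(L/n)}=\frac{\sqrt L/\pi}{\vartheta(\pi^2n/L)},\qquad \Theta(\infty,\eps):=\frac{\sqrt L}{\pi}.
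\end{equation}
The two expressions for finite $n$ agree by Jacobi's identity $\vartheta(\ell)=\sqrt{\pi/\ell}\,\vartheta(\pi^2/\ell)$. One of the two arguments of $\vartheta$ in \eqref{Theta} is at least $\pi$, and $\vartheta(\pi)<1.09$. Therefore
\begin{equation}
\label{Thetamin}
0.9\min\{\sqrt{n/\pi},\sqrt L/\pi\}\le\Theta(n,\eps)\le\min\{\sqrt{n/\pi},\sqrt L/\pi\}.
\end{equation}

The next result is a non-asymptotic bound, in which $\eps$ is a free parameter.

\begin{theorem}
\label{thm:upper}
Let $1\le n\le\infty$, $0<\eps<1$ and $\Theta=\Theta(n,\eps)$. For every $G\in\mathcal{S}_n$ and every integer $m>\Theta$,
\begin{equation}
\label{upper}
\sqrt{\Enc}\le\sqrt{m\Ehf}+\sqrt{\Big(1+\frac{m^2}{2\pi(m^2-\Theta^2)}\Big)(2\Ehf+\eps E)}.
\end{equation}
For finite $n$, this also holds with $\eps=0$ and $\Theta=\sqrt{n/\pi}$.
\end{theorem}

Our main result is that this bound has the correct leading term in every regime.

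\begin{theorem}
\label{thm:main}
As $n\to\infty$ and $\eps\to0$, at any relative rate,
\[
\Psi(n,\eps)=(1+o(1))\,\eps\,\Theta(n,\eps)=(1+o(1))\,\frac{\eps\sqrt{n/\pi}}{\sum_{j\in\mathbb{Z}}\eps^{j^2/n}}.
\]
Moreover, $\Psi(\infty,\eps)=(1+o(1))\,\eps\sqrt{\log(1/\eps)}/\pi$ as $\eps\to0$.
\end{theorem}

\begin{corollary}
\label{cor}
For finite $n$, the smallest constant $C_n$ such that $\Enc\le C_n\Ehf$ on $\mathcal{S}_n$ is finite, and $C_n=(1+o(1))\sqrt{n/\pi}$ as $n\to\infty$.
\end{corollary}

\begin{remark}
The inequality suggested in Remark \ref{rem:naive} thus fails, but it fails slowly. Taking $n=30$, $\eps=0$ and $m=4$ in \eqref{upper} gives $\Enc\le14\Ehf$ on $\mathcal{S}_{30}$, whatever the damping and the sampling period. (Thirty is the order of the random systems tested in \cite{gonzalez}.) Taking $n=\infty$, $\eps=10^{-12}$ and $m=2$ gives $\Enc\le13\Ehf$ at every order, provided that $\Ehf\ge10^{-12}E$. We do not claim that the constants $13$ and $14$ are sharp. Read in the other direction, these inequalities turn the non-causal coefficients into a lower bound on the energy of the system at frequencies that were never excited.
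\end{remark}

\section{Examples}
\label{sec:examples}

This section presents the two families of systems behind the sharpness statements. Both are treated analytically. Recall that $h=\pi$ from now on.

\subsection{A resonance at the Nyquist frequency}

The strongly non-causal example in \cite{gonzalez} is a damped sinusoid with frequency close to the Nyquist frequency. Optimizing the envelope of such a resonance yields the constant in Theorem \ref{thm:half}. Let $(\mathcal{C}\phi)(x)=\int_0^\infty\phi(t)(t+x)^{-1}\dd t$.

\begin{proposition}
\label{prop:res}
Let $\phi$ be a finite real linear combination of functions $e^{-ct}$, $c>0$, with unit norm in $L^2(0,\infty)$. Let $g(t)=\sqrt{2\eta}\,\phi(\eta t)\sin t$ for $t\ge0$. As $\eta\downarrow0$,
\[
E\to1,\qquad \Ehf\to\frac12,\qquad \liminf\Enc\ge\frac{\|\mathcal{C}\phi\|_{L^2(0,\infty)}^2}{2\pi^2}.
\]
\end{proposition}

\subsection{A predictor above the Nyquist frequency}

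To make $\Enc/\Ehf$ large we use a different mechanism. Suppose that $G(i\omega)$ is close to the one-sample advance $e^{i\pi\omega}$ for $1<|\omega|<\Omega$ and is small for $|\omega|>\Omega$. Its high-frequency part then has energy about $\Omega/\pi$ and a peak of height about $\Omega/\pi$ at $t=-\pi$. Causality forces $\gbl$ to cancel this peak, which lies exactly at a sampling instant. This suggests a ratio $\Enc/\Ehf$ of about $\Omega$. We now construct such systems.

The function $s=2z/(1-z^2)$ maps the unit disc conformally onto
\[
\mathcal{D}=\mathbb{C}\setminus\{i\omega:\ \omega\in\mathbb{R},\ |\omega|\ge1\}.
\]
It preserves the sign of the real part and maps the segment $[-i,i]$ onto itself. The unit circle covers the two removed rays twice. Denote the inverse map by $z(s)$. The Green function of $\mathcal{D}$ is
\[
\gamma(s,p)=\log\left|\frac{1-\overline{z(p)}z(s)}{z(s)-z(p)}\right| .
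\]
Given a list $p_1,\dots,p_d$ in the open left half-plane that is closed under conjugation, put $z_j=z(p_j)$ and
\begin{equation}
\label{blaschke}
B(z)=\prod_{j=1}^d\frac{z-z_j}{1-z_jz},\qquad U(s)=\sum_{j=1}^d\gamma(s,p_j)=-\log|B(z(s))| .
\end{equation}
For odd $d$ and an odd integer $r\ge1$, let
\begin{equation}
\label{R}
R(s)=\tfrac12\big[B(z)^{-r}+B(-1/z)^{-r}\big],\qquad s=\frac{2z}{1-z^2}.
\end{equation}
The right side is invariant under $z\mapsto-1/z$, so it is a rational function of $s$. Given a radius $\Omega$, let $P$ be the sum of the principal parts of $e^{\pi s}/R(s)$ at its poles in $|s|<\Omega$. Our system is $G_r=RP$.

\begin{proposition}
\label{prop:pred}
Fix $p_1,\dots,p_d$ as above, with $d$ odd. Let $M=\max_{|\omega|\le1}U(i\omega)$ and $\alpha=\frac1\pi\int_{-1}^1U(i\omega)\dd\omega$, and fix $0<\rho<\sqrt{\alpha/\pi}$. There are radii $\Omega=\rho\sqrt r+O(1)$ such that, for all large odd $r$, the system $G_r$ belongs to $\mathcal{S}_{rd}$ and satisfies
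\[
\frac{\Ehf}{E}\ge e^{-2rM},\qquad \frac{\Enc}{\Ehf}\ge\frac{\pi\,\gbl(-\pi)^2}{\Ehf}=\rho\sqrt r+O(\log r).
\]
\end{proposition}

\begin{remark}
In the proof of Theorem \ref{thm:main}, the poles are placed just to the left of a segment $[-i\kappa,i\kappa]$ inside the band, with density approximately proportional to $[(\kappa^2-\omega^2)(1-\omega^2)]^{-1/2}$. This is the limiting density of the transmission zeros of a high-pass elliptic filter, and it is the source of the theta function. To leading order, the worst-case non-causal energy is carried by the single coefficient at lag $-1$.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

We have quantified the non-causality that band-limited inputs introduce in sampled models. It accounts for at most half of the energy of a system. Relative to the energy above the Nyquist frequency, its worst case grows as $\sqrt{n/\pi}$ with the order and as $\sqrt{\log(1/\eps)}/\pi$ with the high-frequency fraction $\eps$, and a theta function joins the two regimes. The upper bounds are explicit, so they can be used to decide when a causal model is adequate. The matching lower bound is asymptotic, and the exact value of $\Psi(n,\eps)$ at a given finite order is not determined here.

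\appendix

Throughout, $h=\pi$. For $F$ in the Hardy space $H^2$ of the right half-plane, we write $\|F\|^2=\frac1{2\pi}\int|F(i\omega)|^2\dd\omega$. We use the following classical facts.

\begin{itemize}
\item[(F1)] \emph{Hilbert's inequalities} \cite[Ch.~IX]{hardy}. The matrix $[1/(j+k-1)]_{j,k\ge1}$ on $\ell^2$ and the operator $\mathcal{C}$ on $L^2(0,\infty)$ both have norm $\pi$. Since $\mathcal{C}$ is the square of the self-adjoint Laplace transform on $L^2(0,\infty)$, it follows that
\begin{equation}
\label{ray}
\int_0^\infty|F(x+i\Omega)|^2\dd x\le\pi\|F\|^2\qquad(F\in H^2,\ \Omega\in\mathbb{R}).
\end{equation}
\item[(F2)] \emph{The Fej\'er--Riesz inequality} \cite[Ch.~3]{duren}. If $H$ is analytic on the closed unit disc, the integral of $|H|$ over a diameter is at most half of its integral over the unit circle.
\item[(F3)] \emph{Elliptic integrals} \cite[Chs.~21--22]{whittaker}. For $0<\kappa<1$, let
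\[
K=\int_0^\kappa\frac{\dd\omega}{\sqrt{(\kappa^2-\omega^2)(1-\omega^2)}},\qquad K'=\int_\kappa^1\frac{\dd\omega}{\sqrt{(\omega^2-\kappa^2)(1-\omega^2)}} .
\]
For each $\ell>0$ there is a unique $\kappa$ with $\pi K'/K=\ell$, and then $2K/\pi=\vartheta(\ell)^2$.
\item[(F4)] \emph{Riesz decomposition} \cite[Ch.~4]{ransford}. A continuous superharmonic function $Z$ on $\mathcal{D}$ that tends to zero at $\partial\mathcal{D}\cup\{\infty\}$ equals the Green potential $U^\mu(s):=\int\gamma(s,p)\dd\mu(p)$ of the measure $\mu=-\Delta Z/(2\pi)$.
\end{itemize}

We begin with two lemmas. The first represents the non-causal coefficients, and the second solves the extremal problem that produces $\Theta$.

\begin{lemma}
\label{lem:rep}
Let $G\in\mathcal{S}_\infty$, let $k\ge1$ and $m\ge0$ be integers, and put $\Omega=m+1$. Then $\gbl(-k\pi)=-a_k-(-1)^{k\Omega}b_k$, where
\[
a_k=\frac1{2\pi}\int_{1<|\omega|<\Omega}G(i\omega)e^{-ik\pi\omega}\dd\omega,\qquad b_k=\frac1\pi\int_0^\infty\im G(x+i\Omega)\,e^{-k\pi x}\dd x .
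\]
\end{lemma}

\begin{proof}
By Plancherel's theorem, and because $\Omega$ is an integer,
\[
\gbl(-k\pi)+a_k=\int_0^\infty g(t)\frac{\sin(\Omega[t+k\pi])}{\pi(t+k\pi)}\dd t=\frac{(-1)^{k\Omega}}{\pi}\int_0^\infty g(t)\sin(\Omega t)\int_0^\infty e^{-x(t+k\pi)}\dd x\dd t .
\]
Fubini's theorem applies since $g(t)/(t+k\pi)$ is integrable. As $g$ is real, $\int_0^\infty g(t)\sin(\Omega t)e^{-xt}\dd t=-\im G(x+i\Omega)$.
\end{proof}

\begin{lemma}
\label{lem:pot}
Let $\ell>0$. Every positive measure $\mu$ on $\mathcal{D}$ of mass at most one satisfies
\begin{equation}
\label{pot}
\int_{-1}^1\min\{\ell/2,\,U^\mu(i\omega)\}\dd\omega\le\frac{\pi}{\vartheta(\ell)^2}.
\end{equation}
With $\kappa$ as in (F3), let $\nu$ be the probability measure on $[-i\kappa,i\kappa]$ with density $(2K)^{-1}[(\kappa^2-\omega^2)(1-\omega^2)]^{-1/2}$. Then $U^\nu\le\ell/2$, and $\nu$ attains equality in \eqref{pot}.
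\end{lemma}

\begin{proof}
In the right half-plane, with square roots that are positive for $s>0$, define
\[
f_1(s)=1-\frac{\sqrt{s^2+\kappa^2}}{\sqrt{s^2+1}},\qquad f_2(s)=\frac{1}{\sqrt{s^2+\kappa^2}\sqrt{s^2+1}},\qquad Z_j(s)=\re\int_s^\infty f_j(\zeta)\dd\zeta .
\]
Each $f_j$ is $O(|s|^{-2})$ at infinity and has at worst inverse square-root singularities on the imaginary axis. Hence $Z_j$ is continuous up to that axis and tends to zero at infinity. Extend it to $\mathbb{C}$ by $Z_j(-\bar s)=Z_j(s)$.

On the axis, $Z_j(i\omega)$ is even in $\omega$ and has derivative $\im f_j(i\omega)$. This derivative vanishes for $|\omega|<\kappa$ and for $|\omega|>1$, while for $\kappa<\omega<1$,
\[
\im f_1(i\omega)=-\sqrt{\frac{\omega^2-\kappa^2}{1-\omega^2}},\qquad \im f_2(i\omega)=-\frac1{\sqrt{(\omega^2-\kappa^2)(1-\omega^2)}} .
\]
So $Z_j$ vanishes on $\partial\mathcal{D}$. By the maximum principle in each half-plane, $Z_j\le Z_j(0)$ everywhere, with equality on $[-i\kappa,i\kappa]$. Also $Z_2(0)=K'$, and integration by parts gives
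\begin{equation}
\label{intZ}
\int_{-1}^1Z_2(i\omega)\dd\omega=\int_\kappa^1\frac{2\omega\dd\omega}{\sqrt{(\omega^2-\kappa^2)(1-\omega^2)}}=\pi .
\end{equation}

As $x\downarrow0$, the derivative $\partial_xZ_j(x+i\omega)=-\re f_j(x+i\omega)$ converges locally in $L^1(\mathrm{d}\omega)$. Thus, in $\mathcal{D}$, the distribution $-\Delta Z_j$ is the measure $2\re f_j(i\omega)\dd\omega$ on $(-i,i)$. For $j=2$ this measure is $4K\nu$. For $j=1$ we have
\[
w(\omega):=\re f_1(i\omega)=1-\sqrt{\frac{\max\{\kappa^2-\omega^2,0\}}{1-\omega^2}}\in[0,1],\qquad|\omega|<1 .
\]
Both measures are positive, so (F4) yields
\[
\int_{-1}^1\gamma(s,i\omega)w(\omega)\dd\omega=\pi Z_1(s),\qquad U^\nu=\frac{\pi}{2K}Z_2 .
\]
In particular $U^\nu\le\pi K'/(2K)=\ell/2$, with equality on $[-i\kappa,i\kappa]$. By \eqref{intZ} and (F3), $\nu$ attains equality in \eqref{pot}.

For a general $\mu$, we bound the minimum by a convex combination and use the symmetry of $\gamma$:
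\begin{align*}
\int_{-1}^1\min\{\ell/2,U^\mu(i\omega)\}\dd\omega&\le\frac\ell2\int_{-1}^1(1-w)\dd\omega+\int_{-1}^1w(\omega)U^\mu(i\omega)\dd\omega\\
&=\frac\ell2\int_{-1}^1(1-w)\dd\omega+\pi\int Z_1\dd\mu\le\frac\ell2\int_{-1}^1(1-w)\dd\omega+\pi Z_1(0).
\end{align*}
For $\mu=\nu$ both inequalities are equalities: $U^\nu\le\ell/2$ everywhere, $U^\nu=\ell/2$ wherever $w<1$, and $Z_1=Z_1(0)$ on the support of $\nu$. The last expression does not depend on $\mu$, so it equals $\pi/\vartheta(\ell)^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:res}]
We have $E=2\int_0^\infty\phi(t)^2\sin^2(t/\eta)\dd t\to1$ by the Riemann--Lebesgue lemma. If $\Phi$ is the Laplace transform of $\phi$, then
\[
G(i\omega)=\frac{1}{i\sqrt{2\eta}}\Big[\Phi\Big(i\frac{\omega-1}{\eta}\Big)-\Phi\Big(i\frac{\omega+1}{\eta}\Big)\Big].
\]
The two terms have energy $1/2$ each, and they concentrate at $\omega=1$ and $\omega=-1$ respectively. Their moduli are symmetric about these points because $\phi$ is real. Hence $\Ehf\to1/2$.

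Next, \eqref{gbl} reads
\begin{equation}
\label{direct}
(-1)^k\pi\,\gbl(-k\pi)=\int_0^\infty\frac{g(t)\sin t}{t+k\pi}\dd t,\qquad k\ge1 .
\end{equation}
It follows that $\Enc=2\pi^{-2}\int_0^\infty I_\eta(x)^2\dd x$, where
\[
I_\eta(x)=\int_0^\infty\frac{\phi(t)\sin^2(t/\eta)}{t+\eta\pi\lceil x/(\eta\pi)\rceil}\dd t .
\]
For each $x>0$, the Riemann--Lebesgue lemma gives $I_\eta(x)\to\frac12(\mathcal{C}\phi)(x)$. Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:half}]
With $t=\pi(j+y)$, the right side of \eqref{direct} becomes
\[
\int_0^1\sin(\pi y)\sum_{j\ge0}\frac{(-1)^jg(\pi[j+y])}{j+k+y}\dd y .
\]
The matrix $[1/(j+k+y)]_{j\ge0,k\ge1}$ is dominated entrywise by the one in (F1), so its norm is at most $\pi$. The Minkowski and Cauchy--Schwarz inequalities give
\[
\Big(\sum_{k\ge1}\gbl(-k\pi)^2\Big)^{1/2}\le\int_0^1\sin(\pi y)\Big(\sum_{j\ge0}g(\pi[j+y])^2\Big)^{1/2}\dd y\le\Big(\frac12\cdot\frac E\pi\Big)^{1/2},
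\]
that is, $\Enc\le E/2$.

Suppose that $\Enc=0$. By \eqref{ray} and Lemma \ref{lem:rep} with $m=0$, the function $x\mapsto\im G(x+i)$ lies in $L^2(0,\infty)$ and is orthogonal to $e^{-k\pi x}$ for all $k\ge1$. These exponentials span a dense subspace, so $G(x+i)=G(x-i)$ for $x>0$. Then $G$ has period $2i$ by the identity theorem, which is impossible for a nonzero element of $H^2$.

Finally, by the same density and (F1), we can choose $\phi$ in Proposition \ref{prop:res} with $\|\mathcal{C}\phi\|$ arbitrarily close to $\pi$. The corresponding systems have finite order. A diagonal sequence gives $\Enc/E\to1/2$ and $\Ehf/E\to1/2$, and then $\Ec/E\to0$ by \eqref{split}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Step 1: a weight on the band.} We claim that there is a bounded function $V\ge0$ on $[-1,1]$ such that
\begin{equation}
\label{V}
\int_{-1}^1V\dd\omega\le\pi^2\Theta^2,\qquad \frac1{2\pi}\int_{-1}^1|G(i\omega)|^2e^{-2V(\omega)}\dd\omega\le\Ehf+\eps E .
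\end{equation}
For $n=\infty$, take $V=L/2$. For finite $n$, form $B$ and $U$ in \eqref{blaschke} from the poles of $G$, counted with multiplicity, and take $V(\omega)=\min\{L/2,U(i\omega)\}$. The first inequality in \eqref{V} is Lemma \ref{lem:pot} with $\ell=L/n$ and $\mu=n^{-1}\sum_j\delta_{p_j}$.

For the second, consider $H(z)=G(s(z))^2B(z)^2s'(z)$, where $s(z)=2z/(1-z^2)$. This function is analytic on the closed disc. Indeed, $B$ cancels the poles of $G(s(z))$, and the double poles of $s'$ at $\pm1$ are cancelled because $G$ is strictly proper. Apply (F2) on the diameter $[-i,i]$. The unit circle covers $|\omega|>1$ twice and $|B|=1$ on it, so
\[
\int_{-1}^1|G(i\omega)|^2e^{-2U(i\omega)}\dd\omega\le\int_{|\omega|>1}|G(i\omega)|^2\dd\omega .
\]
Since $e^{-2V}\le e^{-2U}+\eps$, the claim follows.

\emph{Step 2: growth along a horizontal ray.} Extend $V$ by zero, and let $W$ be an analytic function in the right half-plane such that $\log|W|$ is the Poisson integral of $V$. Then $|W|\ge1$, so $F=G/W\in H^2$, and \eqref{V} gives $\|F\|^2\le2\Ehf+\eps E$. Put $\Omega=m+1$ and $\tau=\Theta^2/m^2<1$. For $x>0$,
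\[
\log|W(x+i\Omega)|=\frac1\pi\int_{-1}^1\frac{xV(\omega)\dd\omega}{x^2+(\Omega-\omega)^2}\le\frac{x}{\pi m^2}\,\pi^2\Theta^2=\pi\tau x .
\]
By \eqref{ray}, the function $\psi(x)=e^{-\pi\tau x}\im G(x+i\Omega)$ therefore satisfies $\int_0^\infty\psi^2\dd x\le\pi(2\Ehf+\eps E)$.

\emph{Step 3: summing the coefficients.} In Lemma \ref{lem:rep} we have $\pi b_k=\int_0^\infty\psi(x)e^{-(k-\tau)\pi x}\dd x$. The exponential with $k=1$ has squared norm $1/(2\pi[1-\tau])$. Those with $k\ge2$ have the Gram matrix $[1/(\pi[j+k-2\tau])]_{j,k\ge2}$, whose norm is at most one by (F1). Hence
\[
\pi\sum_{k\ge1}b_k^2\le\Big(1+\frac1{2\pi(1-\tau)}\Big)(2\Ehf+\eps E).
\]
The functions $e^{ik\pi\omega}/\sqrt2$ are orthonormal on each of the $m$ sets $\{j<|\omega|<j+1\}$, $j=1,\dots,m$. The Cauchy--Schwarz inequality over $j$ and Bessel's inequality give $\pi\sum_k|a_k|^2\le m\Ehf$. Now \eqref{upper} follows from the triangle inequality in $\ell^2$. For finite $n$, the case $\eps=0$ is obtained by letting $\eps\downarrow0$.
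\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pred}]
The positive constants $c$ and $C$, and those in the $O$-terms, may depend on $p_1,\dots,p_d$ and $\rho$, but not on $r$.

\emph{Step 1: properties of $R$.} The right side of \eqref{R} has real coefficients and degree at most $2rd$ in $z$. Its poles are among the points $z_j$ and $-1/z_j$. So $R$ is real-rational of degree at most $rd$ in $s$, with poles among the $p_j$. Since $B(1/z)=1/B(z)$ and both $d$ and $r$ are odd,
\[
2R(s)=B(z)^{-r}-\tilde B(z)^r,\qquad \tilde B(z):=\prod_{j=1}^d\frac{z+z_j}{1+z_jz},
\]
where $z$ is either preimage of $s$. Taking $|z|\le1$, we obtain
\begin{equation}
\label{Rbounds}
|R(i\omega)|\le1\quad(|\omega|\ge1),\qquad |R(i\omega)|\le e^{rM}\quad(|\omega|\le1).
\end{equation}

Near $s=\infty$, write $z=e^{-v}$, so that $s=1/\sinh v$ and $v=1/s+O(|s|^{-3})$. We have $B(1)=\tilde B(1)=1$, and the functions $\log B(e^{-v})$ and $\log\tilde B(e^{-v})$ are analytic and odd near $v=0$. Moreover, since $\re z_j<0$,
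\[
B'(1)=\sum_j\frac{1-|z_j|^2}{|1-z_j|^2}<\sum_j\frac{1-|z_j|^2}{|1+z_j|^2}=\tilde B'(1)=:\beta .
\]
The function $U$ is bounded and harmonic in the right half-plane, and it vanishes on $\partial\mathcal{D}$. Its Poisson representation gives $xU(x)\to\alpha$ as $x\to+\infty$, whereas \eqref{blaschke} gives $xU(x)\to B'(1)$. So $B'(1)=\alpha$, and for large $|s|$,
\begin{equation}
\label{Rexp}
2R(s)=\exp\Big(\frac{r\alpha}{s}+O(r|s|^{-3})\Big)-\exp\Big(-\frac{r\beta}{s}+O(r|s|^{-3})\Big).
\end{equation}
In particular $R(\infty)=0$, and $|R(i\omega)|\le Cr/|\omega|$ for $|\omega|\ge r$ when $r$ is large.

\emph{Step 2: choice of the radius.} Choose $\Omega=\rho\sqrt r+O(1)$ such that $r(\alpha+\beta)/\Omega$ is an odd multiple of $\pi$. This is possible because consecutive radii with this property near $\rho\sqrt r$ are $O(1)$ apart. On $|s|=\Omega$, the number $\xi=r(\alpha+\beta)/s$ is at distance at least $\pi$ from $2\pi i\mathbb{Z}$, so $|1-e^{-\xi}|\ge c\max\{1,|e^{-\xi}|\}$. The error terms in \eqref{Rexp} are $O(r^{-1/2})$ on this circle. Using $\beta>\alpha$, we obtain for large $r$
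\[
|R(s)|\ge c\max\{|e^{r\alpha/s}|,|e^{-r\beta/s}|\}\ge c\exp\big(r\alpha|\re s|/\Omega^2\big),\qquad|s|=\Omega .
\]
Since $r\alpha/\Omega^2\to\alpha/\rho^2>\pi$, it follows that
\begin{equation}
\label{circle}
|e^{\pi s}/R(s)|\le Ce^{-c|\re s|},\qquad|s|=\Omega .
\end{equation}

\emph{Step 3: the approximation error.} Every pole of $P$ is a zero of $R$ of the same multiplicity. Thus $G_r=RP$ is real-rational, stable, of order at most $rd$, and $O(|s|^{-2})$ at infinity. Define
\[
J(s)=\frac1{2\pi i}\oint_{|\zeta|=\Omega}\frac{e^{\pi\zeta}\dd\zeta}{R(\zeta)(\zeta-s)} .
\]
By the residue theorem, $J=e^{\pi s}/R-P$ inside the circle and $J=-P$ outside. Therefore
\begin{equation}
\label{Gr}
G_r(i\omega)=e^{i\pi\omega}\mathbf{1}_{\{|\omega|<\Omega\}}-R(i\omega)J(i\omega),\qquad|\omega|\ne\Omega .
\end{equation}
Put $D=\big||\omega|-\Omega\big|$. If $\zeta$ lies on the circle at arc length $t$ from the nearer of $\pm i\Omega$, then $|\re\zeta|\ge2t/\pi$ and $|\zeta-i\omega|\ge\max\{|\re\zeta|,D\}$. By \eqref{circle},
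\[
|J(i\omega)|\le C\int_0^\infty\frac{e^{-ct}}{t+D}\dd t\le C\log(1+1/D).
\]
Using $|R|\le1$ for $1\le|\omega|\le r$ and $|R|\le Cr/|\omega|$ for $|\omega|\ge r$, we conclude that
\begin{equation}
\label{errors}
\int_{|\omega|>1}|RJ|^2\dd\omega=O(1),\qquad\int_{|\omega|>1}|RJ|\dd\omega=O(\log r).
\end{equation}

\emph{Step 4: the energies.} By \eqref{Gr} and \eqref{errors}, $\Ehf=\Omega/\pi+O(\log r)$. In particular $G_r\ne0$, so $G_r\in\mathcal{S}_{rd}$. The function $G_r(i\omega)$ is integrable and its inverse Fourier transform vanishes at $t=-\pi$. Hence
\[
\gbl(-\pi)=-\frac1{2\pi}\int_{|\omega|>1}G_r(i\omega)e^{-i\pi\omega}\dd\omega=-\frac\Omega\pi+O(\log r),
\]
and $\pi\gbl(-\pi)^2/\Ehf=\Omega+O(\log r)$. On the band, \eqref{Rbounds} and \eqref{Gr} give $|G_r(i\omega)|\le Ce^{rM}$. Since $M>0$, we have $E/\Ehf\le1+Ce^{2rM}/\sqrt r\le e^{2rM}$ for large $r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
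Consider any sequence along which $n\to\infty$ and $L\to\infty$. The value $n=\infty$ is allowed, with the conventions $n-1=\infty$ and $L/n=0$.

\emph{Step 1: the upper bound.} By \eqref{Thetamin}, $\Theta\to\infty$. Take $m=\lceil\Theta+\Theta^{2/3}\rceil$ in Theorem \ref{thm:upper}, so that $m^2/(m^2-\Theta^2)=O(\Theta^{1/3})$. If $\Ehf\le\eps E$, then $2\Ehf+\eps E\le3\eps E$. Therefore
\[
\Psi(n,\eps)/\eps\le\big(\sqrt m+O(\Theta^{1/6})\big)^2=\Theta+O(\Theta^{2/3}).
\]

\emph{Step 2: adjusting the total energy.} We show that
\begin{equation}
\label{pad}
G\in\mathcal{S}_{n-1}\ \text{ and }\ \Ehf\ge\eps E\quad\Longrightarrow\quad\Psi(n,\eps)\ge\eps\,\Enc/\Ehf .
\end{equation}
Fix $\delta>0$, choose $b$ with $E+b^2=(1+\delta)\Ehf/\eps$, and add $b\sqrt{2\eta}\,e^{-\eta t}$ to $g$. This term has energy $b^2$. As $\eta\downarrow0$, it tends weakly to zero in $L^2$ and its high-frequency energy tends to zero. So the total and high-frequency energies of the new system tend to $E+b^2$ and $\Ehf$. Each coefficient of its band-limited equivalent converges to that of $G$, so its non-causal energy has lower limit at least $\Enc$. For small $\eta$, the new system is admissible in the definition of $\Psi(n,\eps)$. Letting $\eta\downarrow0$ and then $\delta\downarrow0$ proves \eqref{pad}.

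\emph{Step 3: choice of the poles.} Fix $\ell>0$ and $0<\delta<1$. We claim that the points in Proposition \ref{prop:pred} can be chosen so that
\begin{equation}
\label{poles}
M<(1+\delta)\,d\ell/2,\qquad\alpha>(1-\delta)\,d/\vartheta(\ell)^2 .
\end{equation}
Let $\nu$ be the measure in Lemma \ref{lem:pot}, and let $\nu_\eta$ be its translate by $-\eta<0$. The function $\gamma(i\omega,p)+\log|i\omega-p|$ is continuous on $[-1,1]\times\mathcal{D}$, because
\[
\frac{s(z)-s(z')}{z-z'}=\frac{2(1+zz')}{(1-z^2)(1-z'^2)}
\]
is finite and nonzero for $z\in[-i,i]$ and $|z'|<1$. Moving an imaginary $p$ to $p-\eta$ increases $|i\omega-p|$. These two facts give
\[
\limsup_{\eta\downarrow0}\ \max_{|\omega|\le1}U^{\nu_\eta}(i\omega)\le\ell/2 ,
\]
while Fatou's lemma and Lemma \ref{lem:pot} give
\[
\liminf_{\eta\downarrow0}\int_{-1}^1U^{\nu_\eta}(i\omega)\dd\omega\ge\pi/\vartheta(\ell)^2 .
\]
Fix a sufficiently small $\eta$. The measure $\nu_\eta$ is invariant under conjugation. It is therefore a weak limit of measures $d^{-1}\sum_j\delta_{p_j}$ on its support, formed by $(d-1)/2$ conjugate pairs and the point $-\eta$. The kernel $\gamma(i\omega,p)$ is continuous on the compact set $[-1,1]\times\operatorname{supp}\nu_\eta$, so the potentials converge uniformly on the band. This proves \eqref{poles}.

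\emph{Step 4: the lower bound.} Keep these points fixed and take $\rho^2=(1-\delta)d/(\pi\vartheta(\ell)^2)$, which is less than $\alpha/\pi$. Let $r$ be the largest odd integer with
\[
rd\le\min\Big\{n-1,\ \frac{L}{(1+\delta)\ell}\Big\}.
\]
Then $r\to\infty$ and $2rM\le L$. By Proposition \ref{prop:pred}, the system $G_r$ eventually satisfies the hypotheses of \eqref{pad}, and so $\Psi(n,\eps)/\eps\ge(1+o(1))\rho\sqrt r$. As $\delta$ is arbitrary, for every fixed $\ell>0$ we obtain
\begin{equation}
\label{lower}
\frac{\Psi(n,\eps)}{\eps}\ge(1-o(1))\,\frac{\sqrt{\min\{n,L/\ell\}/\pi}}{\vartheta(\ell)} .
\end{equation}
By passing to subsequences, we may assume that $L/n\to\ell_*\in[0,\infty]$. There are three cases.
\begin{itemize}
\item If $0<\ell_*<\infty$, take $\ell=\ell_*$. The right side of \eqref{lower} is then $(1+o(1))\Theta$.
\item If $\ell_*=\infty$, the minimum is eventually $n$. By \eqref{Thetamin}, $\liminf\Psi/(\eps\Theta)\ge1/\vartheta(\ell)$. Now let $\ell\to\infty$.
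\item If $\ell_*=0$, the minimum is eventually $L/\ell$. By Jacobi's identity and \eqref{Thetamin}, $\liminf\Psi/(\eps\Theta)\ge1/\vartheta(\pi^2/\ell)$. Now let $\ell\downarrow0$.
\end{itemize}
In each case $\liminf\Psi/(\eps\Theta)\ge1$, which together with Step 1 proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Apply Theorem \ref{thm:upper} with $\eps=0$, $\Theta=\sqrt{n/\pi}$ and $m=\lceil\Theta+\Theta^{2/3}\rceil$. This shows that $C_n$ is finite and that $C_n\le\sqrt{n/\pi}+O(n^{1/3})$. Conversely, $\Psi(n,\eps)\le\eps C_n$ by definition. Theorem \ref{thm:main} with $\eps=e^{-n^2}$ then gives $C_n\ge(1+o(1))\sqrt{n/\pi}$.
\end{proof}

\end{document}
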